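# A Multi-resolution Sampling Sketch for Coordinate-wise Statistics of Integer Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We improve the variance of the general-purpose sampling sketch of Li, Church and Hastie for rows of bounded integers, assuming shared random hash functions. We add counters to their sample and obtain an unbiased estimator for any sum, over columns, of a function of several rows. The function may be chosen after sketching. Apart from a failure event of arbitrarily small probability, the squared error is on average never larger than that of the sample alone. For functions that vanish where the rows agree, it is governed by the differences between the rows rather than by their numbers of non-zeros. In particular, one sketch of size $\epsilon^{-2}$ times a polylogarithmic factor gives relative error $\epsilon$ for two-way and multi-way distances satisfying a growth condition and a local Lipschitz condition. These distances need not be shift invariant. For an explicit family of statistics, we prove that no sketch improves our error by more than polylogarithmic factors.

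**Keywords:** Conditional Random Sampling, Sketches, Multi-way Distances, Lower Bounds

## 1. Introduction

Small summaries of large vectors are used to estimate resemblance (Broder, 1997), distances (Alon et al., 1999; Indyk, 2006; Cohen, 2014), inner products (Bessa et al., 2023; Daliri et al., 2024) and divergences (Abdullah et al., 2016). Often the summaries must be built before anyone knows which statistic will be needed.

Let $\mathbf A$ have $n$ rows and $D$ columns. Its entries lie in a set $\mathcal V$ of integers with $0\in\mathcal V\subseteq[-M,M]$, and row $u_i$ has $f_i$ non-zeros. Each row is sketched separately. A query names $m\ge2$ rows, say $u_1,\dots,u_m$, and a function $g:\mathcal V^m\to\mathbb R$. It asks for
$$G=\sum_{j=1}^D g(x_j),\qquad x_j=(u_{1,j},\dots,u_{m,j}).$$

Three kinds of methods are available.

- *Coordinated samples* handle any $g$. Li, Church and Hastie (2006) keep the first $k_i$ non-zeros of row $i$ under a shared permutation. Their variances for associations, histogram cells and inner products (their (7), (14) and (19)) have the common form
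$$\operatorname{Var}\approx\max_i\frac{f_i}{k_i}\Big(\sum_j g(x_j)^2-\frac{G^2}{D}\Big).\tag{1}$$
Later work introduced weighted samples and better estimators (Cohen and Kaplan, 2013; Cohen, 2014; Daliri et al., 2024).
- *Universal linear sketches* give relative error for large classes of functions (Braverman et al., 2016; Wang, 2024). Applied to two rows, they estimate statistics of the difference $u_1-u_2$.
- *Special-purpose embeddings* give relative error for some distances that are not shift invariant, such as the two-way Jensen–Shannon divergence (Abdullah et al., 2016). The distance is fixed before sketching.

We give a sketch that handles any $g$, as samples do. It also attains relative error for a large class of multi-way distances that depend on the values themselves, and not only on their differences.

### 1.1 Differences Between Rows

The factor $f_i/k_i$ in (1) charges for every non-zero entry, even where the rows agree or nearly agree. We replace it by a count of the columns where they differ. Define
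$$\Delta(x)=\max_i x_i-\min_i x_i,\qquad \Delta_j=\Delta(x_j),\qquad N(\delta)=\sum_j\min\Big(1,\frac{\Delta_j^2}{\delta^2}\Big).$$
We call $N(\delta)$ the *effective number of columns at resolution* $\delta$. Resolutions always range over $1,2,4,\dots$.

At the finest resolution, $d=N(1)\le\sum_i f_i$ is the number of columns on which the rows disagree. At coarser resolutions, small differences are discounted quadratically. When the differences are heavy-tailed, $N(\delta)$ can be far smaller than $d$.

### 1.2 An Outline of the Method

Consider two rows:

| column | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $u_1$ | 500 | 0 | 731 | 90 | 0 | 264 |
| $u_2$ | 501 | 0 | 730 | 650 | 0 | 263 |

Represent each value by its linear interpolation weights on a grid of step 64, and subtract the two representations. Columns 1, 3 and 6 almost cancel. Column 4 leaves a positive bump near 90 and a negative bump near 650. A heavy-hitter sketch finds the bumps, so it approximately locates *both* values.

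The algorithm has three steps:

- Store a sample of each row, together with heavy-hitter counters for every grid step and every dyadic sampling rate.
- At query time, use the counters at each rate to guess $g(x_j)$ for the columns sampled at that rate.
- Correct these guesses with the guesses from the next lower rate, and finally with the exact sample.

### 1.3 Paper Organization

Section 2 defines the sketch and states the main theorem. Sections 3 to 5 apply it to distances, histograms and inner products. Section 6 compares it with arbitrary sketches. The proofs are in the appendices.

## 2. Theoretical Framework

Assume $n,D,M\ge2$. Fix a failure probability $0<\eta\le1/2$, sample sizes $k_i\ge1$, and an integer
$$K\ge\lambda:=\lceil\log_2(nDM/\eta)\rceil.$$
Hash functions are fully random, shared by all rows, and not counted as storage. Queries do not depend on them.

### 2.1 The Sketch

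Give column $j$ an independent uniform hash value $h_j\in(0,1]$. The sketch of row $i$ has two parts.

**The sample** contains $f_i$, $k_i$, and the non-zero entries with $h_j\le k_i/f_i$. It has at most $k_i$ entries in expectation. This is the threshold version of the sample behind (1).

**The counters** are built from the tent functions
$$\phi_{\delta,c}(x)=\max\big(0,\,1-|4x/\delta-c|\big),\qquad c\in\mathbb Z,\quad |c|\le 4M/\delta+1.$$
For each level $0\le r<\lceil\log_2D\rceil$ and each resolution $\delta\le2M$, we store a CountSketch (Charikar et al., 2002) of the vector
$$\big(\phi_{\delta,c}(u_{i,j})-\phi_{\delta,c}(0)\big)_{j,c},\qquad\text{restricted to } h_j\le2^{-r}.$$
Each CountSketch has $b=2^{17}K$ buckets and $C\lambda$ repetitions, where $C$ is a large absolute constant. Its hash functions are independent of the $h_j$. Appendix A recalls the definition.

There are $O(K\lambda^3)$ counters. Each is a multiple of $1/\delta$ of magnitude at most $2D$, so it takes $O(\lambda)$ bits. Zero entries contribute nothing, and a non-zero entry updates $O(\lambda^2)$ counters in expectation.

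### 2.2 Estimation Methods

For the queried rows, let $p=\min(1,\min_i k_i/f_i)$ and $R=\lceil\log_2(1/p)\rceil$. Put
$$p_r=2^{-r}\ \ (r<R),\qquad p_R=p,\qquad S_r=\{j:h_j\le p_r\}.$$
The samples reveal $x_j$ exactly for all $j\in S_R$.

Fix $r<R$. For a stored resolution $\delta$ and rows $i<i'$, subtracting counters gives a CountSketch of the vector
$$y_{j,c}=\phi_{\delta,c}(u_{i,j})-\phi_{\delta,c}(u_{i',j}),\qquad j\in S_r.$$
It provides estimates $\hat y_{j,c}$ of the entries and an estimate $\hat F$ of $\|y\|_2^2$. Call $z\in\mathcal V^m$ a *candidate* for column $j\in S_r$ if
$$\big|\phi_{\delta,c}(z_i)-\phi_{\delta,c}(z_{i'})-\hat y_{j,c}\big|\le3\sqrt{2\hat F/b}\tag{2}$$
for all stored $\delta$, all $i<i'$ and all $c$.

The guess $\hat g_{j,r}$ is the point nearest to zero in the convex hull of $\{g(z):z\text{ is a candidate}\}$. It is zero if there is no candidate. Our estimator is
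$$\hat G=\frac1p\sum_{j\in S_R}g(x_j)+\sum_{r<R}\sum_{j\in S_r}\Big(\frac1{p_r}-\frac{\mathbf 1[j\in S_{r+1}]}{p_{r+1}}\Big)\hat g_{j,r}.\tag{3}$$
The first term is the usual scaled-up sample sum.

To describe the error, write $z\sim_\delta x$ if
$$\|z-x\|_\infty<\delta\qquad\text{or}\qquad\max(\Delta(x),\Delta(z))<\delta.$$
The uncertainty in $g$ at resolution $\delta$ is measured by
$$\omega_j(\delta)=\min\Big(|g(x_j)|,\ \max_{z\in\mathcal V^m,\ z\sim_\delta x_j}|g(z)-g(x_j)|\Big),\qquad\Gamma(\delta)=\sum_j\omega_j(\delta)^2.$$
We say that $g$ *vanishes on the diagonal* if $g(t,\dots,t)=0$ for all $t\in\mathcal V$.

**Theorem 1.** *For any queried rows and any $g$, we have $\mathrm E\,\hat G=G$. There is an event $\mathcal E$ of probability at least $1-\eta$ such that*
$$\mathrm E\big[(\hat G-G)^2\mathbf 1_{\mathcal E}\big]\le V,\qquad \operatorname{Var}(\hat G)\le V+4\eta D^3\|g\|_\infty^2,$$
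*where the number $V$ satisfies*
$$V\le\Big(\frac1p-1\Big)\sum_jg(x_j)^2.\tag{4}$$
*If $g$ vanishes on the diagonal, then also*
$$V\le\frac8K\sum_{\delta=2,4,8,\dots}N(\delta)\,\Gamma(\delta)\tag{5}$$
*and*
$$V\le\frac{2d}K\sum_jg(x_j)^2,\qquad\text{with }V=0\text{ if }d\le K.\tag{6}$$

The proof is in Appendices A and B.

Marginal histograms, when known, let us apply (5) and (6) to any statistic. The function $g(x)-g(x_1,\dots,x_1)$ vanishes on the diagonal, and the sum of the subtracted term is determined by the histogram of $u_1$.

### 2.3 Evaluations

The right side of (4) is the exact variance of the first term of (3). Its factor $1/p-1$ is less than $\max_if_i/k_i$. Formula (1) also subtracts $G^2/D$, but when $g(0)=0$ this is at most a fraction $\sum_i f_i/D$ of $\sum_jg(x_j)^2$.

Thus, on sparse data, giving a small share of the storage to the counters (with $K\ge\lambda$) costs little against (1). The same estimator then also satisfies (5) and (6). We show the following.

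- For distances, a sketch of polylogarithmic size gives relative error where coordinated samples need a constant fraction of the non-zeros.
- For joint histograms, the number of disagreements replaces the number of non-zeros.
- For inner products of rows with equal norms, the known bounds for weighted sampling and random projections follow up to polylogarithmic factors.

These guarantees concern storage and error. The constants are large, and we have not optimized query time. Enumerating candidates takes time polynomial in $D$, $M$ and the sketch size for fixed $m$.

**Historical note.** Combining nested subsamples with heavy hitters is due to Indyk and Woodruff (2005). Formula (3) has the form of the recursive sketch of Braverman and Ostrovsky (2010), and it is related to multilevel debiasing (Rhee and Glynn, 2015). Taking the least value consistent with a sketch follows the lower-bound functions of Cohen and Kaplan (2013). Grids at several resolutions appear in robust set reconciliation (Chen et al., 2014), and tent functions are a standard tool in metric embeddings.

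Our contribution is to locate the values of all queried rows while small differences count only quadratically, and to derive the bound (5) for arbitrary $g$ vanishing on the diagonal.

## 3. Two-way and Multi-way Distances

Let $\rho$ be a nondecreasing function on the nonnegative integers, with $\rho(0)=0$ and $\rho(t)/t^2$ nonincreasing for $t\ge1$. Examples are $t^\alpha$ for $0<\alpha\le2$, the Huber loss, and $\mathbf 1[t\ne0]$. Call $g$ *$(\rho,L)$-regular* if, for all $x,z\in\mathcal V^m$,
$$|g(x)|\le L\rho(\Delta(x)),$$
$$|g(z)-g(x)|\le L\rho(\Delta(x))\,\frac{\|z-x\|_\infty}{\Delta(x)}\qquad\text{whenever }0<\|z-x\|_\infty\le\frac{\Delta(x)}4.$$

**Theorem 2.** *If $g$ is $(\rho,L)$-regular, then*
$$V\le\frac{128\,(4+\log_2 2M)\,L^2}{K}\Big(\sum_j\rho(\Delta_j)\Big)^2.$$
*If also $g(x)\ge\rho(\Delta(x))$ for all $x$, then $K=O(\lambda+L^2\epsilon^{-2}\log M)$ suffices for $|\hat G-G|\le\epsilon G$ with probability at least $0.9-\eta$.*

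The sketch does not depend on $g$, on $\rho$, or on which rows are queried. Appendix C contains the proof.

### 3.1 Lipschitz Distances

A function that vanishes on the diagonal and is $L$-Lipschitz in $\ell_\infty$ is $(\rho,L)$-regular with $\rho(t)=t$. Two examples that are also at least $\Delta(x)$ are:

- $\max_i w(x_i)-\min_iw(x_i)$, for any weighting $w$ with slopes in $[1,\kappa]$. Here $L=2\kappa$ for every $m$. For $m=2$, $G$ is the $\ell_1$ distance under a term weighting chosen at query time.
- $\sum_i|x_i-\operatorname{median}(x)|$, with $L=m$.

### 3.2 Multi-way Divergences

For counts $y_i\in\{0,\dots,M_0\}$ with mean $\bar y$, let $g(y)=\sum_iy_i\ln(y_i/\bar y)$, with zero counts contributing zero. When the rows have equal totals, $G$ is proportional to their $m$-way Jensen–Shannon divergence.

Recode each count $y$ as $\lfloor4\sqrt{M_0y}\rfloor$ before sketching. Appendix C shows that both hypotheses of Theorem 2 then hold, with $\rho$ quadratic and $L=O(m\log m)$. The embedding of Abdullah et al. (2016) treats $m=2$.

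### 3.3 Comparisons with Coordinated Samples and Universal Sketches

Let $u_1$ be boolean with $f$ ones. Let $u_2$ either equal $u_1$ or be obtained by moving a single one to an empty column. The margins are the same in both cases, while the $\ell_1$ distance is 0 or 2.

Consider any sample that keeps a non-zero entry when $h_j$ is below a threshold determined by its value and the margins. With expected size $k$, the samples in the two cases coincide with probability at least $1-2k/f$. Relative error with probability $2/3$ therefore requires $k=\Omega(f)$, whatever the weights and the estimator. By (6), our estimator is exact on this example with probability at least $1-\eta$.

The universal sketches of Braverman et al. (2016) and Wang (2024) handle this example, and Wang's sketch is smaller than ours on the functions it covers. However, the statistics of Sections 3.1 and 3.2 are in general not functions of $u_1-u_2$, so their results do not apply to them.

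## 4. Histograms in Binned Data

Let $X$ be the number of columns whose binned values equal $(c_1,\dots,c_m)$. If the $c_i$ are not all equal, the indicator of this cell vanishes on the diagonal. Then (4) and (6) give
$$V\le\min\Big(\frac1p-1,\ \frac{2d}K\Big)X.$$
For a diagonal cell $(c,\dots,c)$, let $X_c$ be the known count of bin $c$ in $u_1$. Estimating $X_c-X$ gives the same bound with $X_c-X$ in place of $X$.

At equal storage, this replaces $\max_if_i$ in (1) by $O(d\lambda^3)$ whenever the latter is smaller. Only the resolution $\delta=1$ is used here. At that resolution the method is close to sampling a set difference (Eppstein et al., 2011).

Li, Church and Hastie also reduce the second factor of (1) by a margin-constrained maximum likelihood estimator. We may subtract any fixed function of the form $\sum_i\mu_i(x_i)$ from $g$. We do not claim that (3) finds the best such adjustment.

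## 5. Inner Products in General Data

Let $a=u_1^{\mathrm T}u_2$, and let $I$ be the intersection of the two supports. Theorem 1 gives two estimators from the same sketches.

First, append a zero row and take $g(x)=(x_1-x_3)(x_2-x_3)$. Appendix C shows that
$$V=O\Big(\frac{\log M}K\Big)\big(\|u_1\|^2+\|u_2\|^2\big)\sum_{j\in I}\big(u_{1,j}^2+u_{2,j}^2\big).\tag{7}$$
No fourth moments appear, so heavy tails do no harm. For rows of comparable norms, (7) has the form of the weighted sampling bound of Daliri et al. (2024).

Second, if the norms are known, estimate $\|u_1-u_2\|^2$ and solve for $a$. The function $(x_1-x_2)^2$ is $(t^2,5)$-regular, so
$$V=O\Big(\frac{\log M}K\Big)\|u_1-u_2\|^4.\tag{8}$$
For equal norms and $a\ge0$, the asymptotic variance of $k$ random projections with margins (Li, Hastie and Church, 2006) is at least $\|u_1-u_2\|^4/(4k)$.

Bounds (7) and (8) match these specialized methods only up to polylogarithmic factors. They show that one general-purpose sketch covers heavy tails and near-duplicates, the two cases in which Li, Church and Hastie found random projections more accurate.

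## 6. Theoretical Comparisons with Arbitrary Sketches

Bound (5) charges $N(\delta)$ for variation of $g$ at resolution $\delta$, even in columns whose entries differ by much more than $\delta$. We show that this charge cannot be avoided, even by a sketch designed for $g$.

Let $m=2$, and let $\mathcal V$ contain all integers in $[-M,M]$. Fix the following:

- any profile of integers $2M\ge\bar\Delta_1\ge\dots\ge\bar\Delta_D\ge0$, with effective count $\bar N$ defined like $N$;
- a resolution $\delta$ and an integer $\Lambda$ with $\delta\le\Lambda\le M/3$;
- an index $s$ with $\bar\Delta_s\ge4\Lambda$.

Let $\psi(x)$ be $2x/\delta-1$ clipped to $[-1,1]$. Let $\chi$ be the odd function that is 0 on $[0,\Lambda]$, is 1 on $[2\Lambda,\infty)$, and is linear in between. Put
$$g(x,y)=\psi(x)\,\chi(y-x).$$
Let $\mathcal F$ consist of the pairs of rows for which $g$ is non-zero in at most $s$ columns and, for every $j$, the $j$th largest absolute difference is at most $\bar\Delta_j$.

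**Theorem 3.**

*(i) For every pair in $\mathcal F$, our estimator has $V=O\big(s\bar N(\delta)\log M/K\big)$.*

*(ii) Let $N^*=\bar N(\delta)/(4+4\log_2\delta)$. Suppose $B\ge1$, $s\ge2^{20}$ and $N^*\ge2^{20}B$. Consider any scheme with shared randomness that encodes each row separately, in prefix-free form, with at most $B$ bits in expectation. For some pair in $\mathcal F$, its error is at least*
$$\frac1{300}\min\Big(s,\ \sqrt{sN^*/B}\Big)$$
*with probability at least $1/4$.*

Any marginal information counts toward $B$. The proof is in Appendix D.

When $B$ is at least a large constant times $\lambda^5$, our sketch fits in $B$ bits with $k_i=1$ and $K=\Theta(B/\lambda^4)$. The estimate zero has error at most $s$. The better of these two estimators therefore matches (ii) up to a power of $\lambda$. This is a worst-case statement over $\mathcal F$, and it does not assert optimality for every individual $g$.

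## 7. Conclusion

A general-purpose sketch need not pay for all non-zeros of the rows it compares. Multi-resolution counters preserve the unbiasedness of sampling and, apart from a small failure event, its variance bound. For statistics vanishing on the diagonal, they make the error depend on the effective number of differing columns at each resolution. Reducing the logarithmic overhead and the query time remains open.

## Appendix A. Analysis of the Guesses

**Lemma 4.** *Fix $\delta$ and write $\phi_c=\phi_{\delta,c}$.*

*(a) For $x,x'\in[-M,M]$,*
$$\sum_c(\phi_c(x)-\phi_c(x'))^2\le32\min\big(1,(x-x')^2/\delta^2\big).$$

*(b) Suppose $x,z\in\mathcal V^m$ satisfy, for all $i,i',c$,*
$$\big|(\phi_c(x_i)-\phi_c(x_{i'}))-(\phi_c(z_i)-\phi_c(z_{i'}))\big|<\tfrac12.$$
*Then $z\sim_\delta x$.*

*Proof.* (a) The vector $(\phi_c(x))_c$ is a probability vector, so two such vectors are at Euclidean distance at most $\sqrt2$. As a function of $x$, it is continuous and piecewise linear with Euclidean speed $4\sqrt2/\delta$.

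(b) If both ranges are below $\delta$, we are done. By symmetry, assume $\Delta(x)\ge\delta$. For each $i$, choose $i'$ with $|x_i-x_{i'}|\ge\delta/2$, and let $c$ be an integer nearest to $4x_i/\delta$. Then
$$|x_i-c\delta/4|\le\delta/8,\qquad |x_{i'}-c\delta/4|\ge3\delta/8.$$
So $\phi_c(x_i)\ge1/2$ and $\phi_c(x_{i'})=0$. The hypothesis gives $\phi_c(z_i)>0$, which means $|z_i-c\delta/4|<\delta/4$. Hence $|z_i-x_i|<\delta$ for every $i$. ∎

One repetition of CountSketch sends each coordinate of a vector $y$ to a uniformly random bucket with a random sign, and stores the bucket sums. The signed bucket of a coordinate estimates that coordinate without bias, with variance at most $\|y\|^2/b$. The sum of the squared buckets estimates $\|y\|^2$ without bias, with variance at most $2\|y\|^4/b$ (Alon et al., 1999; Charikar et al., 2002).

Let $\hat y_{j,c}$ and $\hat F$ be the medians of these estimates over $t$ repetitions. For $b\ge64$, Chebyshev's and Hoeffding's inequalities show that each statement
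$$|\hat y_{j,c}-y_{j,c}|\le3\|y\|/\sqrt b,\qquad\tfrac12\|y\|^2\le\hat F\le\tfrac32\|y\|^2\tag{9}$$
fails with probability at most $e^{-t/4}$.

Let $\delta_r$ be the smallest resolution with $N(\delta_r)\le K2^r$. It exists because $N(\delta)\to0$, and it depends only on the data.

**Lemma 5.** *There are events $\mathcal E_r$, for $r<R$, with $\sum_r\Pr(\mathcal E_r^c)\le\eta$. The event $\mathcal E_r$ is determined by $S_r$ and the CountSketch hash functions. On $\mathcal E_r$,*
$$|\hat g_{j,r}-g(x_j)|\le\omega_j(\delta_r)\qquad\text{for all }j\in S_r.$$

*Proof.* Let $\mathcal E_r$ be the event that all statements (9) at level $r$ hold and that
$$\sum_{j\in S_r}\min(1,\Delta_j^2/\delta_r^2)\le6K.\tag{10}$$

Over all levels, resolutions, pairs of rows and coordinates, there are $2^{O(\lambda)}$ statements (9). Since $\eta\ge2^{-\lambda}$, their total failure probability is at most $\eta/2$ when $C$ is large.

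The left side of (10) is a sum of independent $[0,1]$-valued variables with mean $2^{-r}N(\delta_r)\le K$. By the Chernoff bound, (10) fails with probability at most $2^{-6K}$. Summing over levels gives at most $\lambda2^{-6\lambda}\le\eta/2$.

Now assume $\mathcal E_r$. By (9), the true column $x_j$ satisfies (2), so it is a candidate.

We claim that every candidate $z$ has $z\sim_{\delta_r}x_j$. If $\delta_r>2M$, this holds because all ranges are below $\delta_r$. Otherwise $\delta_r$ is stored. Lemma 4(a) and (10) then give $\|y\|^2\le192K$ for every pair of rows. The squared tolerance in (2) is therefore at most
$$27\|y\|^2/b\le5184/2^{17}<1/16.$$
Both $z$ and $x_j$ satisfy (2), so Lemma 4(b) proves the claim.

The guess lies in the convex hull of the candidate values. Its error is thus at most $\max_{z\sim_{\delta_r}x_j}|g(z)-g(x_j)|$. The guess also lies between $0$ and $g(x_j)$, so its error is at most $|g(x_j)|$. ∎

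## Appendix B. Proof of Theorem 1

Put $\xi_{j,r}=1/p_r-\mathbf 1[j\in S_{r+1}]/p_{r+1}$. If every guess in (3) is replaced by $g(x_j)$, the expression telescopes to $G$. Hence
$$\hat G-G=\sum_{r<R}Z_r,\qquad Z_r=\sum_{j\in S_r}\xi_{j,r}\big(\hat g_{j,r}-g(x_j)\big).$$

Let $\mathcal H_r$ be the $\sigma$-field generated by $S_0,\dots,S_r$ and all CountSketch hash functions. The guesses $\hat g_{j,r}$ and the event $\mathcal E_r$ are $\mathcal H_r$-measurable.

Given $\mathcal H_r$, the members of $S_r$ enter $S_{r+1}$ independently with probability $p_{r+1}/p_r$. So the $\xi_{j,r}$, for $j\in S_r$, are conditionally independent with mean zero and variance
$$\frac1{p_r}\Big(\frac1{p_{r+1}}-\frac1{p_r}\Big).\tag{11}$$
Thus both $(Z_r)$ and $(Z_r\mathbf 1_{\mathcal E_r})$ are martingale difference sequences. In particular, $\mathrm E\,\hat G=G$.

Define
$$V=\sum_{r<R}\Big(\frac1{p_{r+1}}-\frac1{p_r}\Big)\Gamma(\delta_r),\qquad\mathcal E=\bigcap_{r<R}\mathcal E_r.$$
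Lemma 5, (11) and $\Pr(j\in S_r)=p_r$ give $\sum_r\mathrm E[Z_r^2\mathbf 1_{\mathcal E_r}]\le V$. On $\mathcal E$ we have $\hat G-G=\sum_rZ_r\mathbf 1_{\mathcal E_r}$. Orthogonality of martingale differences now gives
$$\mathrm E[(\hat G-G)^2\mathbf 1_{\mathcal E}]\le V.$$

Every guess has error at most $2\|g\|_\infty$, and (11) is at most $4^r\le D^2$. Hence
$$\mathrm E[Z_r^2\mathbf 1_{\mathcal E_r^c}]\le4D^3\|g\|_\infty^2\Pr(\mathcal E_r^c).$$
Summing over $r$ proves the bound on $\operatorname{Var}(\hat G)$.

Since $\Gamma(\delta)\le\sum_jg(x_j)^2$, telescoping the definition of $V$ gives (4).

Suppose now that $g$ vanishes on the diagonal. The entries are integers, so $z\sim_1x$ means that $z=x$ or that both points lie on the diagonal. Hence $\Gamma(1)=0$. Note also that $1/p_{r+1}-1/p_r\le2^r$.

If $\delta_r=\delta\ge2$, minimality gives $K2^r<N(\delta/2)\le4N(\delta)$. The sum of $2^r$ over such $r$ is at most $8N(\delta)/K$. This proves (5).

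Finally, $\delta_r=1$ whenever $K2^r\ge d$. Only levels with $2^r<d/K$ contribute to $V$, which proves (6). ∎

## Appendix C. Variances for Distances and Inner Products

### C.1 Proof of Theorem 2

A regular function vanishes on the diagonal, so columns with $\Delta_j=0$ contribute nothing. For the other columns,
$$\omega_j(\delta)\le4L\rho(\Delta_j)\min(1,\delta/\Delta_j).$$
Indeed, if $\delta\le\Delta_j/4$, then $z\sim_\delta x_j$ forces $\|z-x_j\|_\infty<\delta$, and the Lipschitz condition applies. Otherwise we use $\omega_j(\delta)\le|g(x_j)|$.

By (5),
$$V\le\frac{128L^2}K\sum_{j,l}\rho(\Delta_j)^2H(\Delta_j,\Delta_l),\qquad H(v,v')=\sum_\delta\min\Big(1,\frac{\delta^2}{v^2}\Big)\min\Big(1,\frac{v'^2}{\delta^2}\Big).$$

For $\delta$ between $v$ and $v'$, the summand equals $\min(1,v'^2/v^2)$. There are at most $1+\log_22M$ such resolutions. On either side of this interval the summand is smaller and decays geometrically with ratio $1/4$. Therefore
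$$H(v,v')\le(4+\log_22M)\min(1,v'^2/v^2).$$

The two monotonicity assumptions on $\rho$ give $\rho(v)\min(1,v'^2/v^2)\le\rho(v')$. This proves the bound on $V$.

If $g\ge\rho\circ\Delta$, then $G\ge\sum_j\rho(\Delta_j)$. Markov's inequality applied to $(\hat G-G)^2\mathbf 1_{\mathcal E}$ gives the last statement. ∎

### C.2 The Jensen–Shannon Divergence

Put $v_i=\sqrt{y_i}$ and $\nu=\sqrt{\bar y}$, and regard $g$ as a function of $v$. Then $\nu$ lies between the smallest and largest $v_i$, we have $v_i\le\sqrt m\,\nu$, and
$$\partial g/\partial v_i=4v_i\ln(v_i/\nu).$$
The inequality $|t\ln t|\le|t-1|(1+\max(0,\ln t))$ gives $|\partial g/\partial v_i|\le(4+2\ln m)\Delta(v)$.

If $\|v'-v\|_\infty\le\Delta(v)$, the range stays at most $3\Delta(v)$ on the segment from $v$ to $v'$. Hence
$$|g(v')-g(v)|\le3m(4+2\ln m)\,\Delta(v)\,\|v'-v\|_\infty.$$
Taking $v'=(\nu,\dots,\nu)$ shows that $g(v)=O(m\log m)\Delta(v)^2$. In the other direction, $\ln t\ge1-1/t$ gives
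$$g(v)\ge\sum_i(v_i-\nu)^2\ge\Delta(v)^2/2.$$

Let $A=4\sqrt{M_0}$. The numbers $A\sqrt y$, for $0\le y\le M_0$, are at least 2 apart. Rounding down therefore multiplies each of their differences by a factor in $[1/2,3/2]$. In particular, recoded columns $x,z$ with $\|z-x\|_\infty\le\Delta(x)/4$ correspond to $v,v'$ with $\|v'-v\|_\infty\le\frac34\Delta(v)$.

Both hypotheses of Theorem 2 follow, with $\rho(t)=2t^2/(9A^2)$ and $L=O(m\log m)$.

### C.3 Proof of (7)

For $j\notin I$ we have $g(x_j)=0$, so $\omega_j=0$.

For $j\in I$, each factor of $g(x_j)$ is at most $\Delta_j$ in magnitude. If $\delta\le\Delta_j$ and $z\sim_\delta x_j$, each factor changes by less than $2\delta$, so $g$ changes by at most $8\delta\Delta_j$. If $\delta>\Delta_j$, we use $|g(x_j)|\le\Delta_j^2$. In both cases $\omega_j(\delta)\le8\Delta_j\min(\delta,\Delta_j)$.

Using $N(\delta)\le\sum_l\Delta_l^2/\delta^2$ in (5), we obtain
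$$V\le\frac{512}K\Big(\sum_l\Delta_l^2\Big)\sum_{j\in I}\Delta_j^2\sum_\delta\min\Big(1,\frac{\Delta_j^2}{\delta^2}\Big).$$
The last sum is $O(\log M)$, and $\Delta_j^2\le2(u_{1,j}^2+u_{2,j}^2)$. This proves (7). ∎

## Appendix D. Proof of Theorem 3

### D.1 The Upper Bound

The function $g$ vanishes on the diagonal, is bounded by 1, and is $(4/\delta)$-Lipschitz in $\ell_\infty$. If $g(x_j)\ne0$, then $\Delta_j>\Lambda\ge\delta$. Hence $\omega_j(\delta')\le4\min(1,\delta'/\delta)$ in at most $s$ columns, and $\omega_j=0$ elsewhere.

On $\mathcal F$ we have $N\le\bar N$. Also,
$$\min(1,\delta'^2/\delta^2)\,\bar N(\delta')\le\bar N(\delta)\qquad\text{for every }\delta'.$$
So each term of the sum in (5) is at most $16s\bar N(\delta)$. Since $\bar N(\delta')$ decays geometrically once $\delta'\ge2M$, part (i) follows.

### D.2 Two Distributions

For (ii), we combine the Hellinger path argument of Bar-Yossef et al. (2004) with a correlation test in the spirit of Hadar et al. (2019).

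For a power of two $\gamma\le\delta$, let $T_\gamma=|\{j:\bar\Delta_j\ge\gamma\}|$. Rounding each positive $\min(\bar\Delta_j,\delta)$ down to a power of two shows that
$$\bar N(\delta)\le4\sum_\gamma T_\gamma\gamma^2/\delta^2.$$
We can therefore choose $\gamma$ so that $T=T_\gamma$ and $Q=\delta/\gamma$ satisfy $T/Q^2\ge N^*$. Note that $T\ge s$.

Let $\tau=s/(2T)\le1/2$. For $\theta\in[0,1]$, define a distribution $P_\theta$ on pairs of rows. Columns after the first $T$ are zero. Each column $j\le T$ is drawn independently as follows.

- Draw $E_j$ uniformly from $\{0,\dots,Q-1\}$. The first row's entry $X_j$ is $\gamma E_j$ or $\gamma(E_j+1)$, with equal probability.
- Draw a sign $\sigma_j$ with conditional mean $\theta\psi(X_j)$.
- Independently, mark the column with probability $\tau$. The second row's entry is $3\Lambda\sigma_j$ if the column is marked, and $\gamma E_j$ otherwise.

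The pair belongs to $\mathcal F$ whenever at most $s$ columns are marked. Moreover,
$$G=\sum_{j\text{ marked}}\sigma_j\psi(X_j).$$

The variable $X_j$ is distributed as an unbiased random rounding of a uniform point of $[0,\delta]$. So $\mathrm E\,\psi(X_j)=0$, and $\mathrm E\,\psi(X_j)^2\ge1/3$ by Jensen's inequality. It follows that
$$\mathrm E_0G=0,\qquad\mathrm E_\theta G\ge\theta s/6,\qquad\operatorname{Var}_\theta(G)\le s/2\quad\text{for all }\theta.\tag{12}$$

### D.3 The Information in a Sketch

Let $\Pi$ be the sketch of the first row. Let $W_j=E_j$ if column $j$ is unmarked, and $W_j=\bot$ otherwise. Let $\sigma_j^*=\sigma_j$ if column $j$ is marked, and $\sigma_j^*=0$ otherwise.

We give the estimator $(\Pi,W,\sigma^*)$, which determines the whole second row, together with all random bits of the scheme. Information is measured in nats. All information quantities and conditional laws below are conditioned on those random bits. Put
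$$Y_j=\big(X_{<j},(W_l)_{l\ne j}\big),\qquad\beta_j=\mathrm E[\psi(X_j)\mid\Pi,Y_j].$$

*Step 1: bounding the divergence.* The laws of $(\Pi,W)$ and of $(\sigma^*,W)$ do not depend on $\theta$. Under $P_0$, the variables $\Pi$ and $\sigma^*$ are independent given $W$. So the Kullback–Leibler divergence of the estimator's view under $P_\theta$ from its view under $P_0$ equals $I_\theta(\sigma^*;\Pi\mid W)$.

Given $W$, the signs $\sigma^*_{<j}$ are generated from $X_{<j}$ with independent noise. The chain rule and data processing give
$$\mathrm{KL}\le\sum_jI_\theta(\sigma_j^*;\Pi,X_{<j}\mid W)\le\tau\sum_jI_\theta(\sigma_j;\Pi,Y_j)\le\tau\theta^2\sum_j\mathrm E\beta_j^2.\tag{13}$$
The last step uses the fact that a sign with mean $v$ has divergence at most $v^2$ from a fair sign.

*Step 2: the budget.* The chain rule also gives
$$B\ge I(X;\Pi\mid W)=\sum_jI(X_j;\Pi\mid X_{<j},W)\ge\frac12\sum_jI(X_j;\Pi\mid Y_j,E_j).\tag{14}$$
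Here we kept only the case that column $j$ is unmarked, which has probability $1-\tau\ge1/2$.

*Step 3: a path inequality.* Fix $j$ and a value of $Y_j$, which is independent of $(X_j,E_j)$. Let $\pi_t$ be the law of $\Pi$ given this value and $X_j=\gamma t$. Let $J$ be the corresponding value of $I(X_j;\Pi\mid E_j)$.

Given $E_j=e$, the variable $X_j$ is a fair choice between two values. Pinsker's inequality, applied to its posterior, gives
$$J\ge\frac1{4Q}\sum_{e<Q}\sum_o\frac{(\pi_e(o)-\pi_{e+1}(o))^2}{\pi_e(o)+\pi_{e+1}(o)}\ge\frac1{4Q}\sum_{e<Q}\big\|\sqrt{\pi_e}-\sqrt{\pi_{e+1}}\big\|_2^2,$$
where $o$ ranges over sketch values. The triangle and Cauchy–Schwarz inequalities then give
$$\|\sqrt{\pi_t}-\sqrt{\pi_{t'}}\|_2^2\le4Q^2J\qquad\text{for all }t,t'.$$

Now let $t,t'$ be independent copies of $X_j/\gamma$, and let $\pi=\mathrm E\,\pi_t$. Since $\psi(\gamma t)$ has mean zero and magnitude at most 1,
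$$\big(\mathrm E[\psi(\gamma t)\pi_t(o)]\big)^2\le\big(\mathrm E|\pi_t(o)-\pi_{t'}(o)|\big)^2\le4\pi(o)\,\mathrm E\big(\sqrt{\pi_t(o)}-\sqrt{\pi_{t'}(o)}\big)^2.$$
Dividing by $\pi(o)$ and summing over $o$ gives $\mathrm E[\beta_j^2\mid Y_j]\le16Q^2J$.

Averaging over $Y_j$ and using (13) and (14), we conclude that
$$\mathrm{KL}\le32\tau\theta^2Q^2B\le16\theta^2sB/N^*.\tag{15}$$

### D.4 The Test

Take $\theta^2=\min\big(1,N^*/(128sB)\big)$ and $\mu=\theta s/6$. By (15) and Pinsker's inequality, the two views are within total variation distance $1/4$. So the two error probabilities of any test between $P_0$ and $P_\theta$ sum to at least $3/4$.

The hypotheses give $\theta^2s\ge2^{13}$. Under either distribution, Chebyshev's inequality and (12) give
$$\Pr\big(|G-\mathrm EG|\ge\mu/4\big)\le\frac{288}{\theta^2s}\le\frac1{16}.$$
Chebyshev's inequality also gives
$$\Pr(\text{more than }s\text{ columns are marked})\le\frac2s\le\frac1{16}.$$

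Consider the test that chooses $P_\theta$ when the scheme's estimate exceeds $\mu/2$. It is correct whenever $|G-\mathrm EG|<\mu/4$ and the estimation error is below $\mu/4$.

Let $\mathcal B$ be the event that the pair lies in $\mathcal F$ and the estimation error is at least $\mu/4$. Then
$$P_0(\mathcal B)+P_\theta(\mathcal B)\ge\frac34-\frac4{16}=\frac12.$$
By averaging, some fixed pair in $\mathcal F$ has error at least $\mu/4$ with probability at least $1/4$. Finally,
$$\frac\mu4=\frac{\theta s}{24}\ge\frac1{300}\min\Big(s,\sqrt{sN^*/B}\Big).\qquad∎$$
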